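# A Quadratic-Time Barrier for Byzantine-Tolerant Sparse Aggregation with Weakly Correlated Features, under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-tolerant sparse classifiers usually aggregate $p\times K$ messages one feature at a time. This is fast, but it puts a factor $\sqrt s$ in the error, where $s$ is the sparsity. We determine the running time needed to remove this factor.

Each machine holds $n$ samples, and a fraction $\alpha\le 1/4$ of the machines is Byzantine. Error is measured on the worst $s$ rows of a mean that need not be sparse. We fix $s$ and $\alpha$, and assume that $K$, $n$ and the fourth moments are $p^{o(1)}$. The covariance is a matrix of bounded spectrum plus feature-pair blocks of norm at most $\eta\le1/s$. With enough machines, error $O(\sqrt{\alpha s/n})$ is attainable in time $p^{1+o(1)}$, and error $O(\sqrt{\alpha/n})$ in time $p^{2+o(1)}$.

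Under the randomized Strong Exponential Time Hypothesis (SETH), every procedure running in time $O(p^{2-\delta})$ has error $\Omega(\sqrt{\delta\alpha s/n})$, whatever the number of machines. This holds when $\eta\ge1/\log p$, $K\ge\exp\{(\log\log p)^6\}$ and the fourth-moment bound is at least $n^2K$. The weak correlations are necessary: we give a subquadratic algorithm for $\eta=0$. A second lower bound treats $K=1$ with nearly independent, nearly Gaussian coordinates and a slowly vanishing $\alpha$. There, under SETH, the coordinate-wise median is optimal up to a constant among subquadratic procedures.

## 1 INTRODUCTION

Distributed multiclass sparse linear discriminant analysis (LDA) alternates between two steps. The local machines send class means or gradients, which are $p\times K$ arrays. The master aggregates them and solves a group lasso problem. Bao et al. [2022] protect the aggregation step with the coordinate-wise median. Their error bound contains the Byzantine term $\alpha\sqrt{s/n}$, which they regard as unavoidable.

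The factor $\sqrt s$ is not a statistical necessity. Robust sparse estimators remove it by examining correlations between features [Balakrishnan et al., 2017]. However, forming all these correlations takes time $p^2$, while the median takes time linear in $p$. Computational efficiency is a main reason for using the median, so the relevant question is the following.

> Can an aggregation rule be nearly as fast as the median and avoid the factor $\sqrt s$?

Known hardness results do not answer this question. They concern sample sizes or accuracies at which no polynomial-time method is expected to work. Here a polynomial-time method exists, and the issue is its exponent.

### 1.1 OUR CONTRIBUTIONS

We show that, for weakly correlated features, the answer is no unless SETH fails. The precise conditions are in Section 3.

1. **Fixed Byzantine fraction.** Under the moment and covariance conditions (C1)–(C2), quadratic time removes the factor $\sqrt s$. If $K$ and the moment bound are moderately large and $\eta\ge1/\log p$, time $O(p^{2-\delta})$ cannot improve on row-by-row aggregation by more than a factor $O(\delta^{-1/2})$. Extra machines, extra rounds and a trusted master do not help.

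2. **Optimality of the median.** Under (C3), which has $K=1$, nearly Gaussian coordinates and a small $\alpha$, the median's rate $\alpha\sqrt s$ is optimal in subquadratic time. Quadratic time gives $\alpha\sqrt{\log(1/\alpha)}$.

3. **The boundary of the barrier.** If the whole covariance has bounded spectrum, then time $O(p^{1.995})$ and a small power of $p$ machines suffice. The covariance may be unknown and the data heavy-tailed.

The lower bounds concern the aggregation step, whose target is dense, as class means and gradients are. They do not show that Gaussian LDA with bounded spectrum is hard.

### 1.2 RELATED WORK

Coordinate-wise rules were analyzed by Yin et al. [2018], and per-coordinate Byzantine terms persist in recent multiclass work [Wang et al., 2026]. In the dense case, robust mean estimation is possible in nearly linear time [Cheng et al., 2019].

For sparse problems, the methods of Diakonikolas et al. [2019] and Cheng et al. [2022] form a $p\times p$ matrix. Diakonikolas et al. [2022] treat heavy tails in polynomial time. The closest result is that of Pensia [2024], who obtains time about $p^{1.62}$ for $\mathcal N(\mu,I)$ through the correlation detection algorithm of Valiant [2015], and leaves nearly linear time open. Our subquadratic algorithm borrows this idea.

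Earlier lower bounds use statistical queries [Diakonikolas et al., 2017], planted clique [Brennan and Bresler, 2020] or small-set expansion [Hopkins and Li, 2019]. We know of no earlier SETH-based quadratic lower bound for robust estimation from i.i.d. data.

Our reductions build on the distributed PCP method [Abboud et al., 2017, Rubinstein, 2018] and on the protocol of Aaronson and Wigderson [2009]. Encoding a verifier by subspaces is reminiscent of Raz and Shpilka [2004]. The Reed–Solomon gadget in Appendix B.3 adapts that of Karthik and Manurangsi [2019].

Those reductions plant one correlated pair, which can hide only a constant-factor bias. The new step is to plant $s$ features whose joint correlation disappears once a single rare event is removed. That event plays the role of the Byzantine machines.

### 1.3 NOTATION

For $A\in\mathbb R^{p\times K}$ with rows $A_j$, put
$$\|A\|_{(s)}=\max_{|J|\le s}\Big(\sum_{j\in J}\|A_j\|_2^2\Big)^{1/2}.$$
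A $pK\times pK$ matrix $\Gamma$ has $K\times K$ blocks $\Gamma_{jj'}$, and $\Gamma_{JJ}$ is its restriction to the features in $J$. We write $\|\cdot\|$ for the spectral norm and $|\cdot|_\infty$ for the largest absolute entry. The letter $C$ denotes absolute constants. Asymptotics are as $p\to\infty$, and parameter sequences are assumed efficiently computable.

## 2 MODELS AND ALGORITHMS

There are $M$ machines, including a trusted master. Each honest machine holds $n$ independent copies of a random matrix $G\in\mathbb R^{p\times K}$ with mean $\mu$ and covariance $\Gamma$. For example, $G$ may be one observation's contribution to a gradient. A fixed, unknown set of at most $\alpha M$ other machines behaves arbitrarily.

A procedure *has error $\epsilon$* over a class if $\|\widehat\mu-\mu\|_{(s)}\le\epsilon$ with probability at least $2/3$, for every law in the class and every attack. This is the loss that enters the analysis of a group lasso step, because
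$$\langle A,U\rangle\le\|A\|_{(s)}\Big(\|U\|_F+s^{-1/2}\sum_j\|U_j\|_2\Big).$$

Running time is the total work of all machines. Upper bounds count arithmetic operations, with small projections and singular value decompositions taking polynomial time. Lower bounds apply to all randomized algorithms with random access to every machine's raw data, at any precision of $\mathrm{polylog}(p)$ bits.

In our algorithms, machine $m$ sends $X_m$, which is $\sqrt n$ times its local average. Let $g=\lceil(1-\alpha)M\rceil$, and let $\mathcal W$ be the set of nonnegative $M\times M$ matrices $W$ such that
$$\sum_{m,m'}W_{mm'}=1,\qquad w_m:=\sum_{m'}W_{mm'}\le\frac1g,\qquad W_{mm'}\le\frac{w_m}{g}.$$
Viewing messages as vectors, define
$$\widehat\Gamma(W)=\frac12\sum_{m,m'}W_{mm'}(X_m-X_{m'})(X_m-X_{m'})^\top .$$
This matrix is linear in $W$.

**Algorithm 1** (parameters $B$, $\tau$ and a test).

1. Project each row of each message onto the ball of radius $B$ around the corresponding row of the coordinate-wise median.
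2. Start from the uniform $W$.
3. While the test returns a linear function $\ell$, replace $W$ by the projection of $W-\tau(2sB^2M)^{-2}\nabla\ell$ onto $\mathcal W$.
4. Output $n^{-1/2}\sum_m w_mX_m$.

**Aggregation 1** (Row-wise). Run Algorithm 1 separately for each row $j$. If $\|\widehat\Gamma_{jj}(W)\|>4$, the test returns $\ell=v^\top\widehat\Gamma_{jj}(\cdot)v$ for a top eigenvector $v$.

**Aggregation 2** (Joint). Call $(j,j')$ *heavy* if $\|\widehat\Gamma_{jj'}(W)\|>\eta+3\tau$, and let $D=\lceil K/\tau^2\rceil$. The test has two stages.

- If some $j$ has $D$ heavy partners, return the average of $u_{j'}^\top\widehat\Gamma_{jj'}(\cdot)v_{j'}$ over these partners, where $u_{j'},v_{j'}$ are top singular vectors.
- Otherwise, examine all sets $J$ of size at most $s$ that are connected by heavy pairs. If one has $\|\widehat\Gamma_{JJ}(W)\|>4$, return $v^\top\widehat\Gamma_{JJ}(\cdot)v$ for a top eigenvector $v$.

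## 3 THEORETICAL RESULTS

We use either (C1)–(C2) or (C3).

**(C1)** The numbers $s\ge2$ and $\alpha\in(0,1/4]$ are fixed. Every row satisfies $\mathbb E\|G_j-\mu_j\|_2^4\le\kappa$, where $\kappa\ge K$. The parameters $K,n,\kappa$ are $p^{o(1)}$.

**(C2)** $\Gamma=\Gamma^0+E$, where $\|\Gamma^0\|\le1$ and $\max_{j,j'}\|E_{jj'}\|\le\eta\le1/s$.

**(C3)** $K=n=1$, $s\ge2$ and $\log^8(s\log p)\le\log(1/\alpha)=o(\log p)$. Moreover:

- each coordinate has a density within a factor $1\pm\alpha$ of a unit-variance normal density;
- $|\Gamma-I|_\infty\le\alpha/s$;
- any $s$ coordinates are within total variation $\alpha/s$ of the product of their marginals.

Condition (C2) bounds all $s$-sparse eigenvalues by $2$. It allows, for instance, a common correlation of order $1/s$ between all features. The case $\eta=0$ corresponds to the eigenvalue bound of Bao et al. [2022].

### 3.1 ESTIMATION ERROR BOUNDS

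**Theorem 3.1.** *Assume (C1)–(C2). In (a) and (b), let $CK^2\kappa^2s^4\alpha^{-2}\log p\le M=p^{o(1)}$.*

*(a) Aggregation 1 has error $C\sqrt{\alpha s/n}$ and runs in time $p^{1+o(1)}$.*

*(b) Aggregation 2 has error $C\sqrt{\alpha/n}$ and runs in time $p^{2+o(1)}$.*

*(c) If $\eta=0$, then error $C\sqrt{\alpha/n}$ is attainable in time $O(p^{1.995})$ with $M=\lceil p^{\gamma_0}\rceil$, for a small absolute constant $\gamma_0>0$.*

The rate in (b) is statistically optimal when $\kappa\ge n/\alpha$. Indeed, when $G=0$, the Byzantine machines can imitate a law in which one entry equals $\sqrt{n/\alpha}$ with probability $\alpha/(10n)$.

**Theorem 3.2.** *Assume (C3), and let $M=\lceil(s\log p/\alpha)^C\rceil$. The coordinate-wise median has error $C\alpha\sqrt s$ and runs in time $p^{1+o(1)}$. Error $C\alpha\sqrt{\log(1/\alpha)}$ is attainable in time $p^{2+o(1)}$.*

These rates are familiar for Gaussian data. We prove them for (C3) so that the upper and lower bounds refer to the same class.

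### 3.2 RUNNING TIME LOWER BOUNDS

**SETH.** For every $\delta>0$ there is a $k$ such that no bounded-error randomized algorithm decides $k$-SAT on $\nu$ variables in time $O(2^{(1-\delta)\nu})$.

**Theorem 3.3.** *Assume SETH and fix $\delta\in(0,1]$. Consider the class (C1)–(C2) with*
$$K\ge\exp\{(\log\log p)^6\},\qquad\kappa\ge n^2K,\qquad\eta\ge1/\log p .$$
*For any number of machines, no procedure running in time $O(p^{2-\delta})$ has error*
$$\frac1{80}\sqrt{\frac{\delta\alpha s}{n}}$$
*for all large $p$.*

Thus, when $s$ is large compared with $1/\delta$, the exponent $2$ in Theorem 3.1(b) is optimal. By Theorem 3.1(c), the lower bound fails at $\eta=0$.

**Theorem 3.4.** *Assume SETH and fix $\delta\in(0,1]$. For any number of machines, no procedure running in time $O(p^{2-\delta})$ has error $\alpha\sqrt s/300$ over (C3) for all large $p$.*

For example, take $s=\lceil\log p\rceil$ and $\alpha=\exp\{-(\log\log p)^9\}$. The best subquadratic error is then of order $\alpha\sqrt{\log p}$, and the median attains it. Quadratic time gives $O(\alpha(\log\log p)^{9/2})$.

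Both lower bounds hold for an oblivious attack, in which the Byzantine machines follow the protocol on poisoned data.

## 4 CONCLUSIONS

For the weakly correlated classes above, the factor $\sqrt s$ is a computational cost. Under SETH, it can be removed in quadratic time and no faster, up to $p^{o(1)}$ factors.

We have not settled whether nearly linear time suffices for exactly Gaussian data or an exactly sparse mean. We also have no lower bound for $K=1$ with fixed $\alpha$. The hard laws for fixed $\alpha$ are heavy-tailed and use a growing $K$.

## A PROOFS OF THE UPPER BOUNDS

An honest message has mean $\sqrt n\mu$, covariance $\Gamma$ and row fourth moments at most $3\kappa$. We rescale and write $\mu$ for its mean.

Fix a set $\mathcal H$ of $g$ honest machines. Let $W^*$ be uniform on $\mathcal H\times\mathcal H$. Then $W^*\in\mathcal W$, and $\widehat\Gamma(W^*)$ is the empirical covariance of $\mathcal H$. Note that $(M-g)/g\le4\alpha/3\le1/3$.

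### A.1 TWO LEMMAS

**Lemma A.1.** *Assume (C1)–(C2). Let $\tau\le1$, $B^2=C\kappa/\tau$ and $M\ge C'K^2\kappa^2\tau^{-4}\log p$, for large absolute constants $C,C'$. With probability $1-o(1)$, after Step 1, the mean $\bar X$ over $\mathcal H$ satisfies*
$$\max_j\|\bar X_j-\mu_j\|_2\le\tau,\qquad\max_{j,j'}\|\widehat\Gamma_{jj'}(W^*)-\Gamma_{jj'}\|\le\tau .$$

*Proof.* Each entry has variance at most $2$. By the Chebyshev and Hoeffding inequalities, all coordinate-wise medians are within $5$ of their means with probability $1-o(1)$. Each projection center is then within $B/2$ of $\mu_j$. So rows within $B/2$ of $\mu_j$ are unchanged, and all projected rows are within $2B$ of $\mu_j$.

Put $Y_{mj}=(X_{mj}-\mu_j)\mathbf 1\{\|X_{mj}-\mu_j\|_2\le B/2\}$, using the original messages. The indicator vanishes with probability at most $48\kappa/B^4$. By Hölder's inequality, the first moments and second-moment blocks of $Y$ are within $O(\kappa/B^2)$ of $0$ and $\Gamma_{jj'}$.

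Let $\xi=C\sqrt{\log p/M}$. Hoeffding's inequality and a union bound give two facts. First, the empirical versions of these moments deviate by $O(KB^2\xi)$. Second, for every $j$, the indicator vanishes on a fraction at most $48\kappa/B^4+\xi$ of $\mathcal H$. Replacing $Y$ by the centered projected rows therefore changes the moments by $O(\kappa/B^2+B^2\xi)$. Our choices make all these errors a small multiple of $\tau$. ∎

**Lemma A.2.**

*(i) Suppose that every returned $\ell$ has coefficients at most $2sB^2$ in absolute value and satisfies $\ell(W)\ge\ell(W^*)+\tau$. Then Algorithm 1 stops within $2(2sB^2M/\tau)^2$ steps.*

*(ii) If $v^\top\widehat\Gamma(W)v\le8$ and $v^\top\widehat\Gamma(W^*)v\le8$, then $|\langle v,\sum_mw_mX_m-\bar X\rangle|\le C\sqrt\alpha$.*

*Proof.* (i) We have $\|\nabla\ell\|_F\le2sB^2M$. Each step therefore decreases $\|W-W^*\|_F^2$ by at least $\tau^2/(2sB^2M)^2$. This quantity starts at no more than $2$.

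(ii) Put $y_m=\langle v,X_m-\bar X\rangle$. The constraints give
$$\sum_{m'\in\mathcal H}W_{mm'}\ge\tfrac23w_m,\qquad\sum_mW_{mm'}\le\tfrac1g .$$
Hence
$$\frac23\sum_mw_my_m^2\le2\sum_m\sum_{m'\in\mathcal H}W_{mm'}\{(y_m-y_{m'})^2+y_{m'}^2\}\le48 .$$
Let $w^*$ be uniform on $\mathcal H$. Since $w_m\le1/g$, we have $\|w-w^*\|_1\le8\alpha/3$. Cauchy–Schwarz now bounds $|\sum_m(w_m-w_m^*)y_m|$ by $\sqrt{80\cdot8\alpha/3}$. ∎

### A.2 PROOF OF THEOREM 3.1

Take $\tau=\sqrt\alpha/s$ and work on the event of Lemma A.1. For $|J|\le s$,
$$\|\widehat\Gamma_{JJ}(W^*)\|\le1+s(\eta+\tau)\le3 .$$
So every eigenvector test has margin at least $1$.

**(a)** Lemma A.2 gives error $C\sqrt\alpha$ in each row, in time polynomial in $M$, $K$ and $B$ per row.

**(b)** For each $j$ we have $\sum_{j'}\|\Gamma^0_{jj'}\|_F^2\le K$. Thus, for any $D$ indices $j'$,
$$\frac1D\sum_{j'}\|\widehat\Gamma_{jj'}(W^*)\|\le\eta+\tau+\sqrt{K/D}\le\eta+2\tau. \tag{A.1}$$
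The first stage of the test therefore has margin $\tau$.

If that stage returns nothing, the heavy graph has degree below $D$. It then has at most $ps(sD)^s=p^{1+o(1)}$ connected sets of size at most $s$. So each test takes time $p^{2+o(1)}$, and Lemma A.2(i) bounds the number of tests by $p^{o(1)}$.

At termination, split any $J$ with $|J|\le s$ into its connected components. This gives
$$\|\widehat\Gamma_{JJ}(W)\|\le4+s(\eta+3\tau)\le8 .$$
Apply Lemma A.2(ii) to all unit $v$ supported on $s$ rows, and use $\|\bar X-\mu\|_{(s)}\le\sqrt s\,\tau$.

**(c)** It suffices to list the heavy pairs faster. Fix a large even integer $q$, and set
$$\gamma=\frac1{60q},\qquad\tau_0=p^{-\gamma},\qquad M=\lceil p^{5\gamma}\rceil .$$
Use $\tau_0$ in Lemma A.1 and in the step size. Keep $\tau$ in the definitions of heavy pairs and $D$.

In each test, first inspect $\lceil\sqrt p\log^2p\rceil$ random block rows. If one has $\lceil K/\tau_0^2\rceil$ blocks of norm above $3\tau_0$, then (A.1) with $\tau_0$ supplies an $\ell$ with margin $\tau_0$. Otherwise, except with probability $e^{-\log^2p}$, at most $\sqrt p$ block rows have that many such blocks. In that case at most $2p^{3/2}$ blocks have norm above $3\tau_0$.

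The scalar entries of $\widehat\Gamma(W)$ are inner products $\langle y_a,y_{a'}\rangle$ of explicit vectors in $\mathbb R^{M^2}$. Partition the features into buckets of size $b=\lceil p^{1/200}\rceil$. For each bucket, form the sum of $y_a^{\otimes q}$ over its coordinates. These sums have dimension $O(p^{1/6})$.

Coppersmith [1982] mult:iplies $N\times N^{0.17}$ by $N^{0.17}\times N$ matrices in $O(N^2\log^2N)$ operations. So all inner products of bucket sums can be computed in time $p^{1.99+o(1)}$.

Each such inner product is the sum of the $q$-th powers of the entries between two buckets.

- If there is a heavy pair between the buckets, the sum is at least $(3\tau/K)^q=p^{-o(1)}$.
- If no block between them exceeds $3\tau_0$, the sum is at most $(bK)^2(3\tau_0)^q=p^{-1/150+o(1)}$.

Hence at most $2p^{3/2}$ bucket pairs reach the first threshold, and we inspect those directly. All remaining factors, including the number of tests, are $p^{O(\gamma)}$ with an absolute constant in the exponent. The total time is $p^{1.99+O(\gamma)}$, which proves the claim for large $q$. ∎

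### A.3 PROOF OF THEOREM 3.2

The density condition and the Dvoretzky–Kiefer–Wolfowitz inequality put every coordinate-wise median within $C\alpha$ of its mean. This proves the first claim.

For the second, let $L=\log(1/\alpha)$ and $B=C\sqrt{\log(Mp)}$. With probability $1-o(1)$, Step 1 changes no honest message.

Fix an $s$-sparse unit vector $v$, and put $y=\langle v,X-\mu\rangle$. Under the product of the marginals, $y$ is sub-Gaussian with an absolute constant. Couple the two laws so that they differ with probability at most $\alpha/s$. That event contributes at most $s\cdot C(\alpha/s)\log(s/\alpha)\le C\alpha L$ to $\mathbb Ey^2$. Therefore
$$\mathbb E(y^2-CL)_+\le C\alpha L .$$

We now apply Bernstein's inequality and a net of size $(psB/\alpha)^{O(s)}$. With probability $1-o(1)$, the last bound holds for the empirical law of $\mathcal H$, uniformly in $v$. Also $\|\bar X-\mu\|_{(s)}\le\alpha$ and $|\widehat\Gamma(W^*)-I|_\infty\le2\alpha/s$. In particular,
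$$\sum_{m\in\mathcal H}d_my_m^2\le C\alpha L\quad\text{whenever }0\le d_m\le1/g\text{ and }\sum_md_m\le3\alpha. \tag{A.2}$$

Run Algorithm 1 with $\tau=\alpha/s$. The test returns a signed entry of $\widehat\Gamma(\cdot)$ whenever $|\widehat\Gamma(W)-I|_\infty>3\alpha/s$. The total time is $p^{2+o(1)}$. At termination,
$$v^\top\widehat\Gamma(W)v\le v^\top\widehat\Gamma(W^*)v+5\alpha .$$

On $\mathcal H\times\mathcal H$, the matrix $W^*-W$ is nonnegative. Its total mass is at most $3\alpha$, and its marginals are at most $1/g$. By (A.2), its contribution to the quadratic form is at most $C\alpha L$. Consequently,
$$\sum_{m\notin\mathcal H,\;m'\in\mathcal H}W_{mm'}(y_m-y_{m'})^2\le C\alpha L .$$

Argue as in Lemma A.2(ii), applying (A.2) to $d_{m'}=\sum_{m\notin\mathcal H}W_{mm'}$. This gives $\sum_{m\notin\mathcal H}w_my_m^2\le C\alpha L$. Apply (A.2) once more, to $d_m=1/g-w_m$. Cauchy–Schwarz then yields $|\sum_mw_my_m|\le C\alpha\sqrt L$. ∎

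## B PROOFS OF THE LOWER BOUNDS

We use the isolation lemma [Calabro et al., 2008] and the sparsification lemma [Impagliazzo et al., 2001] in the following combined form. Suppose there is a $\delta'>0$ such that, for all fixed $k$ and $c$, one can find the solution of a uniquely satisfiable $k$-CNF with at most $c\nu$ clauses in randomized time $2^{(1-\delta'+o(1))\nu}$. Then SETH is false.

Fix such a formula, with solution $x^*$ and $H$ clauses. By repeating clauses, we may assume $\nu\le H=O(\nu)$. We may also add $o(\nu)$ forced variables to meet divisibility requirements. Arrange each assignment as a matrix $x\in\mathbb F_2^{t\times w}$, where $tw=\nu$. Constants in $O(\cdot)$ may depend on $k$, $c$, $\delta$ and other fixed parameters.

### B.1 A VERIFIER AND A DECODER

**Lemma B.1.** *Let $0<\varepsilon\le1/2$. In randomized polynomial time, with success probability $1-o(1)$, one can set up the following objects:*

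- *a field $\mathbb F$ of characteristic two and a seed set $\mathcal R$;*
- *matrices $V_r\in\mathbb F^{w\times d}$ for $r\in\mathcal R$;*
- *polynomial-time predicates $\mathrm{Acc}_\pi(r,Y)$ on $Y\in\mathbb F^{t\times d}$, indexed by advice strings $\pi$ of $o(\nu)$ bits.*

*They satisfy $\log|\mathcal R|+d\log|\mathbb F|=O(\log^4\nu\,\log(1/\varepsilon))$ and the following properties.*

*(i) For some $\pi$, $\mathrm{Acc}_\pi(r,x^*V_r)$ holds for all $r$.*

*(ii) For every $\pi$ and every $x\ne x^*$, $\mathrm{Acc}_\pi(r,xV_r)$ holds for at most a fraction $\varepsilon$ of the seeds.*

*(iii) For every nonzero binary row vector $y$, we have $yV_r=0$ for at most a fraction $\varepsilon$ of the seeds.*

*Proof.* Let $h=\lceil\nu/\log^2\nu\rceil$, $\rho=6\log H/h$ and $T=\lceil2\rho H\rceil=O(\log^3\nu)$. Form $h$ batches, placing each clause in each batch independently with probability $\rho$. With probability $1-o(1)$, all batches have at most $T$ clauses.

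A fixed set of $v\le1/(2\rho)$ clauses meets a given batch in an odd number of clauses with probability
$$\frac{1-(1-2\rho)^v}{2}\ge\frac{\rho v}{2}.$$
It therefore meets all batches evenly with probability at most $H^{-3v}$. By a union bound, with probability $1-o(1)$, every nonempty set of at most $1/(2\rho)$ clauses meets some batch oddly.

Choose $\mathbb F$ with $\max(4kh,2w)\le|\mathbb F|=O(\nu)$, and choose distinct points $\zeta_1,\dots,\zeta_h\in\mathbb F$. The indicator that a clause is violated is a product of $k$ terms $e_a^\top xe_b+o$, where $e_a,e_b$ are unit vectors and $o\in\mathbb F_2$.

For each position $i\le T$ in a batch and each literal $l\le k$, interpolate these data across the batches at the points $\zeta_1,\dots,\zeta_h$. Use zero data at empty positions. This gives polynomials $u_{il},v_{il},o_{il}$ of degree below $h$, the first two vector-valued. Set
$$P_x(\zeta)=\sum_{i\le T}\prod_{l\le k}\{u_{il}(\zeta)^\top x\,v_{il}(\zeta)+o_{il}(\zeta)\}.$$
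This polynomial has degree below $2kh$. Its value at $\zeta_a$ is the parity of the number of violated clauses in batch $a$.

The advice is a polynomial $\pi$ of degree below $2kh$ that vanishes at all $\zeta_a$. It takes $O(\nu/\log\nu)$ bits.

A basic seed consists of a uniform $\zeta\in\mathbb F$ and $T$ independent uniform clauses. The columns of $V_r$ are:

- the vectors $v_{il}(\zeta)$;
- the unit vectors selecting the columns of $x$ that the sampled clauses read;
- the vector $(1,\zeta,\dots,\zeta^{w-1})^\top$.

The predicate checks that $P_x(\zeta)=\pi(\zeta)$ and that the sampled clauses hold. Both checks are polynomial identities in $Y=xV_r$, and we use the same identities for arbitrary $Y$.

Property (i) holds with $\pi=P_{x^*}$. If $x$ violates between $1$ and $1/(2\rho)$ clauses, then $P_x\ne\pi$, and acceptance has probability at most $2kh/|\mathbb F|\le1/2$. If $x$ violates more, acceptance has probability at most $(1-1/T)^T\le1/2$. The last column gives (iii) with bound $w/|\mathbb F|\le1/2$. Repeat $\lceil\log_2(1/\varepsilon)\rceil$ times independently, with the same advice. ∎

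**Lemma B.2.** *Suppose that we can sample a machine's data, with any entry computable in time $p^{o(1)}$. Suppose also that there is an event $\mathcal B$, of probability at most $\alpha/10$, with the following properties.*

1. *Conditionally on $\mathcal B^c$, the data are i.i.d. from a law in the class.*
2. *The mean of this law has $s'$ "planted" rows of norm at least $a$, where $2\le s'\le s$. All other rows have norm at most $a/4$.*
3. *The indices of any two planted rows determine $x^*$ in polynomial time.*

*Then a procedure with error $a\sqrt{s'}/8$ and time $O(p^{2-\delta})$ finds $x^*$ with probability above $1/2$, in time $p^{2-\delta+o(1)}$, provided $s=p^{o(1)}$.*

*Proof.* Sample each machine independently when it is first accessed. Call it Byzantine if $\mathcal B$ occurs. The simulation does not need to recognize this event.

By Markov's inequality, with probability at least $7/8$ the master is honest and at most $\alpha M$ machines are Byzantine. Given the Byzantine set, the honest data are i.i.d. and independent of the rest. So the procedure succeeds with probability at least $7/12$.

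On success, at most $s'/4$ rows have error $a/4$ or more. The list of rows with $\|\widehat\mu_j\|_2>a/2$ thus has at most $5s'/4$ members, and at least $\lceil3s'/4\rceil\ge2$ of them are planted. Try all pairs in the list and check the resulting assignments. ∎

In both proofs we try all advice strings, at a cost factor $2^{o(\nu)}$, and stop runs that exceed their time bound. We analyze the run with the advice from Lemma B.1(i). Rounding probabilities and entries to polynomially many bits has negligible effect.

### B.2 PROOF OF THEOREM 3.3

**Step 1: shares of an assignment.** Let $\theta=\lceil8/\delta\rceil$. Let $t$ be a large constant multiple of $2\theta$, and put $u=(1/2+1/\theta)t$. There exist $R_1,\dots,R_s\in\mathbb F_2^{u\times t}$ such that
$$\ker R_i\cap\ker R_l=\{0\}\quad(i\ne l), \tag{B.1}$$
$$\bigcap_{i\in I}R_l(\ker R_i)=\{0\}\quad(|I|=\theta,\ l\notin I). \tag{B.2}$$

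To see this, choose the matrices uniformly at random. Each has full row rank except with probability $2^{u-t}$. A given pair violates (B.1) with probability at most $2^{t-2u}$.

Given a full-rank $R_l$, a fixed $y\ne0$ lies in $R_l(\ker R_i)$ with probability at most $2^{t-2u}=2^{-2t/\theta}$, independently over $i$. So a given $(l,I)$ violates (B.2) with probability at most $2^{u-2t}$. All these bounds vanish as $t\to\infty$. Both properties are rank conditions, so they persist over $\mathbb F$.

The features are the pairs $(i,\sigma)$ with $i\le s$ and $\sigma\in\mathbb F_2^{u\times w}$. Hence $p=s2^{(1/2+1/\theta)\nu}$. The planted features are $(i,\sigma_i^*)$, where $\sigma_i^*=R_ix^*$. By (B.1), any two of them determine $x^*$.

**Step 2: fingerprints and acceptance sets.** Apply Lemma B.1 with $\varepsilon=(\log p)^{-2}$. Put $L=|\mathcal R|$ and $\Omega=\mathcal R\times\mathbb F^{u\times d}$. Define
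$$\mathcal G(\sigma)=\{(r,\sigma V_r):r\in\mathcal R\},$$
$$\mathcal A_{il}(\sigma)=\{(r,R_lY):R_iY=\sigma V_r,\ \mathrm{Acc}_\pi(r,Y)\}\qquad(i\ne l).$$
By (B.1), membership in these sets is decidable in polynomial time. They have four properties.

- **(F1)** $\mathcal G(\sigma_l^*)\subseteq\mathcal A_{il}(\sigma_i^*)$.
- **(F2)** $|\mathcal G(\sigma)\cap\mathcal G(\sigma')|\le\varepsilon L$ if $\sigma\ne\sigma'$.
- **(F3)** $|\mathcal G(\sigma')\cap\mathcal A_{il}(\sigma)|\le\varepsilon L$ unless $(\sigma,\sigma')=(\sigma_i^*,\sigma_l^*)$.
- **(F4)** A point of $\Omega\setminus\mathcal G(\sigma_l^*)$ lies in $\mathcal A_{il}(\sigma_i^*)$ for fewer than $\theta$ indices $i$.

Properties (F1) and (F2) follow from Lemma B.1(i) and (iii).

For (F3), a point of the intersection requires an accepted $Y$ with $R_iY=\sigma V_r$ and $R_lY=\sigma'V_r$. There are two cases.

- If $(\sigma,\sigma')=(R_ix,R_lx)$ for a binary $x$, then $x\ne x^*$ and $Y=xV_r$. Lemma B.1(ii) applies.
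- Otherwise there are binary row vectors $c,c'$ with $cR_i+c'R_l=0$ and $y:=c\sigma+c'\sigma'\ne0$. The existence of $Y$ forces $yV_r=0$, and Lemma B.1(iii) applies.

For (F4), suppose that $(r,U)\in\mathcal A_{il}(\sigma_i^*)$ with witness $Y$. Then
$$U-\sigma_l^*V_r=R_l(Y-x^*V_r),\qquad R_i(Y-x^*V_r)=0 .$$
Every column of the nonzero matrix $U-\sigma_l^*V_r$ thus lies in $R_l(\ker R_i)$. Now use (B.2).

**Step 3: the data.** Index the columns of feature $j=(i,\sigma)$ by $z=(z_l)_{l\ne i}\in\Omega^{s-1}$. Define the cell
$$C_{jz}=\{\omega\in\Omega^s:\ \omega_i\in\mathcal G(\sigma),\ \omega_l=z_l\text{ for all }l\ne i\}$$
if $z_l\in\mathcal A_{il}(\sigma)$ for all $l\ne i$. Otherwise let $C_{jz}=\varnothing$. The cells of one feature are disjoint and have at most $L$ points each.

Since $|\Omega|^s=\exp\{O(\log^5\nu)\}$, there are at most $K$ columns for large $p$. We fill the remaining columns with zeros.

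Set
$$q=\frac{\alpha}{10nL^s},\qquad\chi=(\theta qL)^{-1/2}.$$
To generate one sample, draw independent $\mathrm{Bernoulli}(q)$ variables $(\xi_\omega)_{\omega\in\Omega^s}$ and put
$$G_{jz}=\chi\sum_{\omega\in C_{jz}}(\xi_\omega-q).$$
This does not use $x^*$, and each entry takes time $p^{o(1)}$.

Let $\Xi=\prod_l\mathcal G(\sigma_l^*)$, a set of $L^s$ points. Let $\mathcal B$ be the event that $\xi_\omega=1$ for some $\omega\in\Xi$ in one of the machine's $n$ samples. Then $\mathbb P(\mathcal B)\le\alpha/10$. Given $\mathcal B^c$, the samples are i.i.d., with $\xi$ set to zero on $\Xi$. We call this the honest law.

**Step 4: the honest mean.** We have $\mu_{jz}=-\chi q\,|C_{jz}\cap\Xi|$. By (F1), a planted feature has exactly $L^{s-1}$ cells meeting $\Xi$, each in $L$ points. Its row has squared norm
$$a^2=\chi^2q^2L^{s+1}=\frac{\alpha}{10n\theta}.$$
Any other feature has at most $L^{s-1}$ such cells. By (F2), each meets $\Xi$ in at most $\varepsilon L$ points. So its row has norm at most $\varepsilon a\le a/4$.

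**Step 5: the honest covariance.** The entries of $\Gamma$ are
$$\chi^2q(1-q)\,|(C_{jz}\cap C_{j'z'})\setminus\Xi|,\qquad\text{where }\chi^2q=\frac1{\theta L}.$$
We bound the blocks in four cases.

*One feature.* The block is diagonal, with norm at most $1/\theta$.

*Two features with the same $i$.* The block is diagonal. By (F2), its norm is at most $\varepsilon/\theta$.

*Features $(i,\sigma)$ and $(l,\sigma')$ with $i\ne l$, not both planted.* Two of their cells meet in at most one point. They can meet only if $z$ and $z'$ agree outside $\{i,l\}$, and
$$z_i'\in\mathcal G(\sigma),\qquad z_l\in\mathcal G(\sigma')\cap\mathcal A_{il}(\sigma).$$
So the intersection matrix has at most $L$ ones in each row. By (F3), it has at most $\varepsilon L$ ones in each column. Its norm is at most $\sqrt\varepsilon L$, and the covariance block has norm at most $\sqrt\varepsilon/\theta\le\eta$.

*All planted features together.* Let $I(\omega)$ be the set of planted features having a cell that contains $\omega$. If $\omega\notin\Xi$, then $\omega_l\notin\mathcal G(\sigma_l^*)$ for some $l$. Then $l\notin I(\omega)$, and (F4) gives $|I(\omega)|<\theta$. For any $v$ supported on the planted rows, Cauchy–Schwarz yields
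$$\mathrm{Var}\langle v,G\rangle\le\frac1{\theta L}\sum_{\omega\notin\Xi}\Big(\sum_{i\in I(\omega)}v_{i,\omega_{-i}}\Big)^2\le\frac1{\theta L}\,\theta L\,\|v\|_F^2=\|v\|_F^2 ,$$
where $\omega_{-i}=(\omega_l)_{l\ne i}$.

Let $\Gamma^0$ consist of the whole planted submatrix and the other diagonal blocks. Then (C2) holds.

Finally, every centered entry is at most $\chi L$ in absolute value. The row fourth moments are thus at most $n^2\exp\{O(\log^5\nu)\}\le\kappa$, so (C1) holds.

**Step 6: conclusion.** Since $\theta\le9/\delta$,
$$\frac{a\sqrt s}{8}=\sqrt{\frac{\alpha s}{640n\theta}}\ge\frac1{80}\sqrt{\frac{\delta\alpha s}{n}} .$$
By Lemma B.2, a procedure as in the theorem finds $x^*$ in time
$$2^{\{(1/2+1/\theta)(2-\delta)+o(1)\}\nu}\le2^{(1-\delta/4+o(1))\nu}.$$
The saving $\delta/4$ does not depend on $k$ or $c$. This contradicts SETH. ∎

### B.3 PROOF OF THEOREM 3.4

Take $p=2^{\lceil\nu/2+\sqrt\nu\rceil}$, and write $\mathcal L=\log(s\log p)$. By (C3), $\mathcal L=o(\nu^{1/8})$. Choose $s'=2^{t'}\in(s/2,s]$, and put $\Lambda=\mathbb F_{s'}$ and $\varepsilon=1/(8s^3)$.

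Choose a field $\mathbb K\supseteq\Lambda$ of size $Q\ge(2\nu)^{8/\delta}$, with $\log Q=O(\mathcal L)$. Pad $\nu$ to a multiple of $2\log_2Q$, and set $f=\nu/(2\log_2Q)$.

Apply Lemma B.1 with $t=2t'$, and write $x=(x_0;x_1)$ in two halves. The field $\Lambda$ acts on each half by binary $t'\times t'$ matrices. Identify a half, $\Lambda$-linearly, with a polynomial over $\mathbb K$ of degree below $f$.

The features are the pairs $(\lambda,\sigma)\in\Lambda\times\mathbb F_2^{t'\times w}$, together with dummy features that bring the total to $p$. The planted features are $(\lambda,x_0^*+\lambda x_1^*)$. Any two features with different $\lambda$ have this form for a unique assignment $x$.

**Step 1: two tests.** In the first test, draw $r$ and $Y=(Y_0;Y_1)\in\mathbb F^{2t'\times d}$ uniformly. Feature $(\lambda,\sigma)$ passes if $\mathrm{Acc}_\pi(r,Y)$ holds and $Y_0+\lambda Y_1=\sigma V_r$.

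Let $N=|\mathbb F|^{t'd}$. One feature passes with probability at most $1/N$. Two features with different $\lambda$ pass exactly when $Y=xV_r$ is accepted. This has probability $N^{-2}$ if $x=x^*$, and at most $\varepsilon N^{-2}$ otherwise.

For the second test, fix a monic polynomial $\psi$ over $\mathbb K$ of degree $2f$. Draw $(\zeta,y)\in\mathbb K^2$ uniformly. Feature $(\lambda,\sigma)$ passes if $\sigma(\zeta)+\lambda\psi(\zeta)=y$.

Two features with the same $\lambda$ both pass with probability at most $f/Q^2$. Two with different $\lambda$ both pass exactly when $(x_1+\psi)(\zeta)=0$ and $y=x_0(\zeta)$. This has probability at most $2f/Q^2$.

For a uniformly random $\psi$, the polynomial $x_1^*+\psi$ has $2f$ distinct roots with probability
$$\binom Q{2f}Q^{-2f}\ge(2f)^{-2f}\ge2^{-\delta\nu/8}.$$
We try $\nu2^{\delta\nu/8}$ independent choices of $\psi$, and analyze one with this property.

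**Step 2: a rare common event.** Run the first test once and the second test $e=\lceil\log_2(N^2/\varepsilon)\rceil$ times, independently. All planted features pass everything with probability
$$\beta_0=N^{-2}(2f/Q^2)^e .$$
Since $\log N=O(\mathcal L^6)$, we have $\log(1/\beta_0)=O(\mathcal L^7)$. So $\beta:=\alpha/10\le\beta_0$ for large $p$.

With probability $\beta/\beta_0$, run the tests and let $z_j$ indicate that feature $j$ passes all of them. Otherwise set every $z_j=0$. Dummy features always have $z_j=0$.

Let $\mathcal B$ be the event that $z_j=1$ for all planted $j$, and let $m_j=\mathbb Ez_j$. Then:

- $\mathbb P(\mathcal B)=\beta$, and $z_j=z_{j'}=1$ for two planted features implies $\mathcal B$.
- Every other pair has $\mathbb P(z_j=z_{j'}=1)\le\varepsilon\beta$. For different $\lambda$ this comes from the first test. For equal $\lambda$ it comes from $2^{-e}\le\varepsilon N^{-2}$.
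- $m_j^2\le(\beta/\beta_0)N^{-2}Q^{-2e}\le\varepsilon\beta$.

Each $m_j$ can be computed by enumeration in time $\exp\{O(\mathcal L^6)\}=p^{o(1)}$.

**Step 3: the data.** Given $z$, draw the coordinates $G_j$ independently, with densities
$$\varphi(y)\{1+(z_j-m_j)\,\mathrm{sign}(y)\},$$
where $\varphi$ is the standard normal density. Under the honest law, which conditions on $\mathcal B^c$, we have
$$\mu_j=\sqrt{2/\pi}\,\Delta_j,\qquad\Delta_j:=\mathbb E(z_j\mid\mathcal B^c)-m_j=\frac{\beta\{m_j-\mathbb P(z_j=1\mid\mathcal B)\}}{1-\beta}.$$
For planted $j$, this gives $\beta/2\le|\Delta_j|\le2\beta$. For every other $j$, both $m_j$ and $\mathbb P(z_j=1\mid\mathcal B)$ are at most $\varepsilon$, so $|\Delta_j|\le2\varepsilon\beta$. The mean condition of Lemma B.2 therefore holds with $a=\sqrt{2/\pi}\,\beta/2$.

It remains to verify (C3). The honest marginal density is $\varphi(y)\{1+\Delta_j\,\mathrm{sign}(y)\}$, which is within a factor $1\pm\alpha$ of $\varphi$. Its variance is $1-\mu_j^2$, which is within $\alpha/s$ of $1$.

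Under the honest law, and also under the product of its marginals, any pair $j\ne j'$ has $\mathbb P(z_j=z_{j'}=1)\le4\varepsilon\beta$. Hence
$$|\Gamma_{jj'}|=\tfrac2\pi|\mathrm{Cov}(z_j,z_{j'})|\le\alpha/s .$$

Now restrict both laws to any $s$ coordinates. They have the same marginals. Under each,
$$\sum_j\mathbb P\Big(z_j=1,\ \sum_lz_l\ge2\Big)\le4s^2\varepsilon\beta .$$
Comparing the outcomes with zero, one and several nonzero entries bounds their total variation distance by $16s^2\varepsilon\beta\le\alpha/s$. Passing from $z$ to $G$ cannot increase this distance. So (C3) holds.

**Step 4: conclusion.** We have $a\sqrt{s'}/8\ge\alpha\sqrt s/300$. By Lemma B.2, a procedure as in the theorem finds $x^*$ in time
$$2^{\delta\nu/8+o(\nu)}\,p^{2-\delta}=2^{(1-3\delta/8+o(1))\nu}.$$
This contradicts SETH. ∎
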